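\documentclass[a4paper,10pt]{article}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\wto}{\xrightarrow{w}}
\newcommand{\dto}{\rightsquigarrow}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\II}{\mathcal{I}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{The Euclidean Likelihood Estimator for Bivariate Tail Dependence\\ without Smoothness Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum Euclidean likelihood estimator of de Carvalho, Oumow, Segers and Warcho\l, computed from ranks and from $k$ extreme observations, is known to be asymptotically normal if the spectral measure has a continuous density. We give its limit theory for every nondegenerate spectral measure, atoms and singular parts included. Up to a Gaussian term, the estimator equals the spectral measure smoothed at bandwidth $k^{-1/2}$ by a random kernel, the occupation measure of a difference of two Brownian motions. As a consequence it is asymptotically normal at every point of differentiability, and it has explicit limit laws at kinks, cusps and atoms. Under a bias condition that excludes mass at the endpoints, its uniform error is of the exact order of the modulus of continuity of the spectral measure at $k^{-1/2}$, on the logit scale. For measures supported away from the endpoints, no estimator improves on this rate in a local minimax sense. The results extend to the whole Cressie--Read family.
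\end{abstract}

\section{Introduction}

The dependence between the extremes of two random variables is encoded by a spectral measure, which may be any probability measure on $[0,1]$ with mean $1/2$; see \citet[][\S 8]{BGST}. Familiar models use this freedom: factor and common-shock models produce atoms, and a density may jump or be unbounded. A nonparametric estimator can be computed in all these cases, and one would like to know how it behaves in all of them.

The rank-based empirical spectral measure is due to \citet{EHP}. \citet{ES} impose the mean constraint by empirical likelihood, and \citet{COSW} do so in closed form by Euclidean likelihood. The main theorem of the latter paper states that if the spectral measure is continuous and the empirical spectral process converges to a continuous limit, then the Euclidean likelihood process converges as well, with the same limit as in \citet{ES}. \citet{LS23,LS24} refine these results to asymptotic expansions. In all this work, the convergence of the rank-based process is obtained for spectral measures with a continuous density on $(0,1)$. The concentration bounds of \citet{CJLSS} hold in any dimension but give no limit laws. Differentiability assumptions have been removed for the stable tail dependence function, by integration in \citet{EKS} and by a change of topology in \citet{BSV}. That function is always Lipschitz, however, whereas the spectral distribution function is essentially its derivative and can be arbitrarily rough.

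In this paper we prove an expansion of the rank-based maximum Euclidean likelihood estimator that requires neither a density nor continuity. The effect of the ranks is not linearized. It is kept as a random smoothing of the spectral measure, and the remainder is measured against the local concentration of that measure. The expansion yields pointwise limit laws and the exact uniform rate of convergence. It reduces to the limit theorem of \citet{COSW} in the smooth case, and it shows that, under our bias condition, the hypothesis of that theorem fails in every other case. Like \citet{EHP} and \citet{ES}, we bracket rank-perturbed sets by simpler ones. They control the mass between the brackets through the smoothness of the spectral measure, while we control it through the roughness of Brownian paths.

Section~\ref{sec:background} sets up the model and the bias conditions, and Section~\ref{sec:estim} recalls the estimators. The results are stated in Section~\ref{sec:asym}, illustrated in Section~\ref{sec:examples} and discussed in Section~\ref{sec:discussion}. Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:bias} verifies the bias conditions for extreme value distributions.

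\section{Background}
\label{sec:background}

Consider independent copies $(X_1,Y_1),\ldots,(X_n,Y_n)$ of a vector $(X,Y)$ with continuous margins $F_X$ and $F_Y$. Put $X^*=1/\{1-F_X(X)\}$ and $Y^*=1/\{1-F_Y(Y)\}$, and define the pseudo-radius $R=X^*+Y^*$ and the pseudo-angle $W=X^*/R$. We assume throughout that, on $[0,M)\times[0,1]$ for every $M>0$,
\begin{equation}
\label{eq:rv}
  \frac t2\Pr[(t/R,W)\in\,\cdot\,]\wto\Lambda=\Leb\otimes H,\qquad t\to\infty .
\end{equation}
Equivalently, $(X^*,Y^*)$ is in the domain of attraction of
\begin{equation}
\label{eq:G}
  G(x,y)=\exp\biggl\{-2\int_{[0,1]}\max\Bigl(\frac vx,\frac{1-v}y\Bigr)\dd H(v)\biggr\},\qquad x,y>0.
\end{equation}
The spectral measure $H$ is a probability measure with mean $1/2$, and we write $H(w)=H([0,w])$. It is called nondegenerate if its variance $\sigma^2$ is positive, which rules out only the point mass at $1/2$. Its Pickands dependence function is $A(w)=1-w+2\int_0^wH(v)\dd v$.

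An error in the marginal standardization moves a pseudo-angle by a translation on the logit scale. We therefore put $\ell(w)=\log\{w/(1-w)\}$ and
\[
  w\oplus z=\frac{we^z}{1-w+we^z},\qquad w\ominus z=w\oplus(-z),\qquad w\in[0,1],\ z\in\mathbb R,
\]
so that $\ell(w\oplus z)=\ell(w)+z$. Note that $|v-w|\le|\ell(v)-\ell(w)|/4$. The modulus of continuity of $H$ on this scale is
\[
  \omega(z)=\sup_{0<w<1}\{H(w\oplus z)-H(w)\},\qquad z>0.
\]

The threshold $t=t_n$ satisfies $t\to\infty$ and $n/t\to\infty$. We set
\[
  \delta=\delta_n=\sqrt{t/(2n)},
\]
so that about $\delta^{-2}$ pseudo-radii exceed $t$. To make the bias negligible we need a rate in \eqref{eq:rv}, which we measure by a distance of Prokhorov type. Let $\rho$ be uniform on $(0,t/2)$ and let $V\sim H$ be independent of $\rho$. Let $b(t)$ be the infimum of all $b>0$ for which $(R,W)$ and $(\rho,V)$ can be coupled so that
\begin{equation}
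\label{eq:coupling}
  t\,\Pr\bigl[\min(t/R,\rho)<2,\ |t/R-\rho|+|W-V|>b\bigr]\le b.
\end{equation}
Define $b^*(t)\ge b(t)$ in the same way with $|\ell(W)-\ell(V)|$ in place of $|W-V|$. The two bias conditions are
\[
  \text{(B)}\quad b(t_n)=o(\delta_n),\qquad\qquad \text{(B$^*$)}\quad b^*(t_n)=o(\delta_n).
\]

By the theorem of \citet{Strassen}, \eqref{eq:rv} implies $b(t)\to0$, and also $b^*(t)\to0$ if $H(\{0,1\})=0$. Hence (B) holds for every distribution satisfying \eqref{eq:rv} once $n/t_n$ grows slowly enough. The same is true of (B$^*$) if $H$ has no mass at the endpoints, a property that (B$^*$) in turn implies. By maximal coupling, (B$^*$) also follows from the total variation condition in Theorem~3.1 of \citet{ES}, imposed at a fixed multiple of the threshold.

\section{Maximum Euclidean Likelihood Estimator}
\label{sec:estim}

Let $\hat X_i^*=(n+1)/\sum_{j=1}^nI(X_j\ge X_i)$, and similarly for $\hat Y_i^*$. Put $\hat R_i=\hat X_i^*+\hat Y_i^*$ and $\hat W_i=\hat X_i^*/\hat R_i$, and let $K=\{i:\hat R_i>t\}$ and $k=|K|$. The empirical spectral measure is
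\[
  \dot H_n(w)=\frac1k\sum_{i\in K}I(\hat W_i\le w),\qquad w\in[0,1],
\]
and we write $\overline w$ and $S^2$ for its mean and variance. Given a convex function $\phi$, the mean constraint can be imposed by replacing the weights $1/k$ by the solution of
\begin{equation}
\label{eq:program}
  \min_{p}\ \sum_{i\in K}\phi(kp_i)\qquad\text{s.t.}\quad \sum_{i\in K}p_i=1,\quad\sum_{i\in K}p_i\hat W_i=1/2.
\end{equation}
The choice $\phi(x)=(x-1)^2/2$ on $\mathbb R$ is Euclidean likelihood \citep{Owen}. It gives the estimator of \citet{COSW},
\begin{equation}
\label{eq:mele}
  \hat H_n(w)=\sum_{i\in K}\hat p_i\,I(\hat W_i\le w),\qquad
  \hat p_i=\frac1k\bigl\{1-(\overline w-1/2)S^{-2}(\hat W_i-\overline w)\bigr\}.
\end{equation}
The estimators may be defined arbitrarily if $k=0$ or $S=0$, an event whose probability will tend to zero. The choice $\phi(x)=-\log x$ gives the maximum empirical likelihood estimator of \citet{ES}. Both belong to the Cressie--Read family, in which $\phi''(x)$ is a power of $x$.

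\section{Large-Sample Theory}
\label{sec:asym}

Let $\WW$ be Gaussian white noise on $(0,\infty)\times[0,1]$ with intensity $\Lambda$. For $z>0$, put
\[
  B_1(z)=2z\,\WW(\{(r,v):r\le v/z\}),\qquad B_2(z)=2z\,\WW(\{(r,v):r\le(1-v)/z\}),
\]
and let $B_1(0)=B_2(0)=0$. These are Brownian motions with variance $2z$, of which we take continuous versions, and
\begin{equation}
\label{eq:cov}
  \cov\{B_1(z),B_2(z')\}=4\int_{[0,1]}\min\{vz',(1-v)z\}\dd H(v).
\end{equation}
They describe the relative errors of the two estimated margins, and these errors have two effects:
\begin{itemize}
\item An observation with $(t/R,W)=(r,w)$ has its pseudo-angle moved to about $w\oplus\delta\xi(r,w)$, where
\[
  \xi(r,w)=B_2\bigl((1-w)/r\bigr)-B_1(w/r).
\]
\item The selection rule $r<1$ becomes about $r<1-\delta\eta(w)$, where $\eta(w)=wB_1(w)+(1-w)B_2(1-w)$.
\end{itemize}
The first effect leads to the random function
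\[
  \tilde H_n(w)=\int_0^1H\bigl(w\ominus\delta\xi(r,w)\bigr)\dd r,\qquad w\in[0,1].
\]
On the logit scale, this is $H$ smoothed at bandwidth $\delta$, the kernel at $w$ being the occupation measure of $r\mapsto\xi(r,w)$ on $(0,1]$. The remaining terms are Gaussian. With $\bar\xi(w)=\int_0^1\xi(r,w)\dd r$, they are
\begin{align*}
  \alpha(w)&=\WW((0,1]\times[0,w])-\int_{[0,w]}\eta\dd H, &
  \alpha_0(w)&=\alpha(w)-\alpha(1)H(w),\\
  \mu&=\int_{[0,1]}v(1-v)\bar\xi(v)\dd H(v)-\int_0^1\alpha_0(v)\dd v, &
  \zeta(w)&=\alpha_0(w)+\mu\,q(w),
\end{align*}
where $q(w)=\sigma^{-2}\int_{[0,w]}(1/2-v)\dd H(v)$. The remainder will be compared with the deterministic function
\[
  a_n(w)=\delta+\int_{(0,1)}\biggl(1+\frac{|\ell(v)-\ell(w)|}{\delta}\biggr)^{-3/2}\dd H(v),\qquad0<w<1,
\]
which measures how much mass $H$ has at distances of order $\delta$ from $w$. Weak convergence `$\dto$' and convergence in (outer) probability are meant in the sense of \citet{VW}.

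\begin{theorem}[Expansion]
\label{thm:main}
Let $H$ be any nondegenerate spectral measure. Suppose either that \textup{(B)} holds and $J$ is a compact subinterval of $(0,1)$, or that \textup{(B$^*$)} holds and $J=(0,1)$. Then $\WW$ and the samples, one for each $n$, can be defined on a common probability space such that, in probability, $k\delta^2\to1$, $(\overline w-1/2)/\delta\to\mu$, and
\begin{equation}
\label{eq:main}
  \sup_{w\in J}\frac{|\hat H_n(w)-\tilde H_n(w)-\delta\zeta(w)|}{a_n(w)}\to0.
\end{equation}
The same holds for $\dot H_n$ with $\alpha_0$ in place of $\zeta$.
\end{theorem}

Because the remainder is local, roughness of $H$ in one place does not slow down the estimator elsewhere.

\begin{theorem}[Pointwise limit laws]
\label{thm:point}
Let $H$ be nondegenerate, assume \textup{(B)}, and let $0<w<1$. Suppose that for some $\lambda\in[0,1]$ and $c_+,c_-\ge0$,
\[
  z^{-\lambda}\{H(w\oplus z)-H(w)\}\to c_+,\qquad z^{-\lambda}\{H(w)-H(w\ominus z)\}\to c_-,\qquad z\downarrow0.
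\]
Put $\psi(z)=|z|^\lambda\{c_+I(z>0)-c_-I(z<0)\}$. Then, jointly over any finite set of such points,
\begin{equation}
\label{eq:point}
  k^{\lambda/2}\{\hat H_n(w)-H(w)\}\dto\int_0^1\psi\bigl(-\xi(r,w)\bigr)\dd r+I(\lambda=1)\,\zeta(w).
\end{equation}
In particular, wherever $H$ is differentiable, and so for Lebesgue-almost every $w$,
\begin{equation}
\label{eq:gamma}
  \sqrt k\{\hat H_n(w)-H(w)\}\dto\gamma(w)=\zeta(w)-g(w)\bar\xi(w),\qquad g(w)=w(1-w)H'(w).
\end{equation}
\end{theorem}

An atom corresponds to $\lambda=0$, $c_+=0$ and $c_-=H(\{w\})$, a cusp to $0<\lambda<1$, and a kink to $\lambda=1$ with $c_+\ne c_-$. By \eqref{eq:cov} we have $\var\xi(r,w)=\{4A(w)-2\}/r$, so the limit in \eqref{eq:point} has mean
\begin{equation}
\label{eq:mean}
  \frac{c_+-c_-}{2-\lambda}\,\{4A(w)-2\}^{\lambda/2}\,E|N|^\lambda,
\end{equation}
with $N$ standard normal. This bias is created by the ranks, and raising the threshold does not remove it.

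We turn to the uniform error. Mass at the endpoints must now be excluded, since $\hat H_n$ has none there.

\begin{theorem}[Exact uniform rate]
\label{thm:rate}
Let $H$ be nondegenerate and assume \textup{(B$^*$)}.
\begin{enumerate}[(i)]
\item Both $\|\hat H_n-H\|_\infty/\omega(\delta_n)$ and its reciprocal are bounded in probability.
\item The process $\sqrt k(\hat H_n-H)$ converges weakly in $\ell^\infty([0,1])$ if and only if $H$ is continuously differentiable on $(0,1)$ and $g(w)\to0$ as $w\to0$ and as $w\to1$. The limit is then $\gamma$ in \eqref{eq:gamma}, with $g(0)=g(1)=0$.
\end{enumerate}
\end{theorem}

Thus $\hat H_n$ is uniformly consistent exactly when $H$ is continuous, and has uniform rate $k^{-1/2}$ exactly when $H$ is Lipschitz on the logit scale. The proof shows that $\sup_wa_n(w)=O(\omega(\delta_n))$, so the remainder in \eqref{eq:main} is always of smaller order than the uniform error.

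Theorems~\ref{thm:point} and~\ref{thm:rate} hold for $\dot H_n$ too, with the same proofs and $q$ replaced by $0$. In the smooth case of (ii), its limit is $\beta=\alpha_0-g\bar\xi$. Then $\int_0^1\beta(v)\dd v=-\mu$, so that $\gamma=\beta-q\int_0^1\beta(v)\dd v$, which is the formula in Theorem~2 of \citet{COSW}. The density which \citet{ES} and \citet{LS23} require to be continuous on $[0,\infty)^2\setminus\{(0,0)\}$ is $2g(y/(x+y))/(x+y)$, so the condition in (ii) is their smoothness assumption. Under (B$^*$), therefore, an argument that starts from uniform weak convergence of $\sqrt k(\dot H_n-H)$ cannot reach any further spectral measure.

With known margins and no bias, the pseudo-angles would be a random sample from $H$, and the uniform rate would be $k^{-1/2}$ for every $H$. One might thus suspect that the slower rates in Theorem~\ref{thm:rate} are a defect of the estimator. The next result shows that they are the price of not knowing the margins, even when \eqref{eq:rv} is exact above the threshold.

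\begin{theorem}[Optimality]
\label{thm:lower}
Let $H$ be nondegenerate with support contained in $(0,1)$. There are a constant $c_0>0$ and, for large $n$, bivariate laws $P$ and $P_n$ with continuous margins, with spectral measures $H$ and $H_n$, and both with $b^*(t_n)=0$, such that
\[
  \liminf_{n\to\infty}\ \inf_{T_n}\ \max\Bigl\{P^n\bigl[\|T_n-H\|_\infty>c_0\,\omega(\delta_n)\bigr],\ P_n^n\bigl[\|T_n-H_n\|_\infty>c_0\,\omega(\delta_n)\bigr]\Bigr\}>0.
\]
The infimum is over all estimators based on the $n$ observations. Under both $P^n$ and $P_n^n$, the uniform error of $\hat H_n$ is $O_p(\omega(\delta_n))$.
\end{theorem}

Finally, the equivalence of Euclidean and empirical likelihood persists for rough spectral measures. It also extends to the Cressie--Read family, as \citet[][\S 7]{COSW} anticipated. Given Theorem~\ref{thm:main}, the argument is a standard one; compare \citet{Baggerly} and \citet{NS}.

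\begin{proposition}[Other divergences]
\label{prop:CR}
Let $H$ be nondegenerate, assume \textup{(B)}, and let $\phi$ be three times continuously differentiable on $(0,\infty)$ with $\phi''>0$. With probability tending to one, \eqref{eq:program} has a unique solution $p^\phi$ among positive weights, and $\sum_{i\in K}|p_i^\phi-\hat p_i|=O_p(1/k)$. Hence Theorems~\ref{thm:main}--\ref{thm:lower} hold for the estimator with weights $p^\phi$.
\end{proposition}

\section{Examples}
\label{sec:examples}

Let the data come from the distribution $G$ in \eqref{eq:G}. By Appendix~\ref{app:bias}, condition (B) holds for every $H$ if $n/t=o(n^{1/2})$, and (B$^*$) holds for every $H$ with support in $(0,1)$ if $n/t=o(n^{2/3})$. We use the first range in the first example and the second range in the other two.

\paragraph{Common shock.} Let $H$ have mass $\theta\in(0,1)$ at $1/2$ and mass $(1-\theta)/2$ at each endpoint. This is the symmetric Marshall--Olkin model. By \eqref{eq:cov}, $r\mapsto r\xi(r,1/2)$ is a Brownian motion with variance $2(1-\theta)r$. Theorem~\ref{thm:point} with $\lambda=0$ and L\'evy's arcsine law give
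\[
  \hat H_n(1/2)\dto(1-\theta)/2+\theta Z,\qquad Z\sim\mathrm{Beta}(1/2,1/2).
\]

\paragraph{A density with jumps.} Let $H$ be uniform on $[1/4,3/4]$. The uniform error is of exact order $k^{-1/2}$, but the normalized process does not converge in $\ell^\infty([0,1])$. At $w=1/4$ we have $\lambda=1$, $c_+=3/8$, $c_-=0$ and $A(w)=3/4$. By \eqref{eq:mean}, the limit of $\sqrt k\,\hat H_n(1/4)$ has mean $(3/8)\sqrt{2/\pi}$.

\paragraph{A singular measure.} Let $H$ be the Cantor distribution, rescaled to $[1/4,3/4]$. Then $\omega(z)$ is of order $z^{s}$ as $z\downarrow0$, where $s=\log2/\log3$. The estimator converges at rate $k^{-1/2}$ at almost every point. Its uniform error, however, is of exact order $k^{-s/2}\approx k^{-0.315}$, and this order is optimal in the sense of Theorem~\ref{thm:lower}.

\section{Discussion}
\label{sec:discussion}

Estimating the margins blurs the spectral measure at resolution $k^{-1/2}$. Where the measure is differentiable, the blur acts as a random shift and contributes a Gaussian term. At a kink it is of the same order but nonlinear. At a cusp or an atom it dominates, and the mean constraint has no first-order effect. We have treated independent bivariate observations, rank-based margins and the $L_1$-norm. Other marginal estimators, which the abstract theorem of \citet{COSW} allows, would lead to other kernels. We have not determined whether Theorem~\ref{thm:lower} remains true when the support of $H$ reaches the endpoints.

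\appendix

\section{Proofs}
\label{app:proofs}

We first record properties of the paths of $\xi$. By the law of the iterated logarithm, there is an almost surely finite $C_\xi$ with
\begin{equation}
\label{eq:growth}
  |B_1(w/r)|+|B_2((1-w)/r)|\le C_\xi\,r^{-3/5},\qquad0<r\le3,\ 0\le w\le1.
\end{equation}
Hence $r^{2/3}\xi(r,w)$ is uniformly continuous on $(0,3]\times[0,1]$ and tends to $0$ as $r\to0$, uniformly in $w$. Also, $\bar\xi$ is continuous on $[0,1]$. By the definition of $a_n$, and by Fubini's theorem together with $\Leb\{r\le1:|\xi(r,w)|\ge z\}\le\min\{1,(C_\xi/z)^{5/3}\}$, we have
\begin{equation}
\label{eq:an}
  H(\{v:|\ell(v)-\ell(w)|\le\delta z\})\le(1+z)^{3/2}a_n(w),\qquad
  |\tilde H_n(w)-H(w)|\le C_\xi'\,a_n(w)
\end{equation}
for all $z\ge0$ and $0<w<1$, where $C_\xi'$ depends only on $C_\xi$.

The following lemma takes the place of smoothness of $H$. It implies that, almost surely, none of the occupation measures has an atom. The moment bound in its proof is the local nondeterminism method of \citet{Berman}.

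\begin{lemma}
\label{lem:occ}
If $H$ is nondegenerate, then $\var\bar\xi(w)>0$ for every $w\in[0,1]$ and, almost surely as $\varepsilon\downarrow0$,
\[
  \Delta(\varepsilon)=\sup_{w\in[0,1],\,z\in\mathbb R}(1+|z|)^{3/2}\Leb\{r\in(0,1]:|\xi(r,w)-z|\le\varepsilon r^{-2/3}\}\to0.
\]
\end{lemma}

\begin{proof}
Nondegeneracy gives $\kappa=2\int\sqrt{v(1-v)}\dd H(v)<1$. Finite linear combinations of values of $B_1$ and of $B_2$ have the forms $L_1=\int f_1(r/v)\dd\WW$ and $L_2=\int f_2(r/(1-v))\dd\WW$, where $f_1,f_2$ are step functions of bounded support. With $\|\cdot\|_2$ the norm of $L^2(0,\infty)$, the mean constraint gives $\var L_j=\|f_j\|_2^2/2$. The Cauchy--Schwarz inequality in $r$ gives $|\cov(L_1,L_2)|\le\kappa\|f_1\|_2\|f_2\|_2/2$. Therefore
\[
  \var(L_2-L_1)\ge(1-\kappa)(\var L_1+\var L_2).
\]
The covariance kernels of $u\mapsto B_1(wu)$ and $u\mapsto B_2((1-w)u)$ add up to $2\min(u,u')$. So, for every $w$, the covariance kernel of $u\mapsto\xi(1/u,w)$ dominates $2(1-\kappa)\min(u,u')$ in the positive semidefinite order. In particular, $\var\bar\xi(w)\ge4(1-\kappa)$. Comparing determinants, we also find that for $0=u_0<u_1<\dots<u_5$ the density of $(\xi(1/u_j,w))_{j=1}^5$ is at most $\prod_{j=1}^5\{4\pi(1-\kappa)(u_j-u_{j-1})\}^{-1/2}$.

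Fix $\tau\in(0,1)$ and $M\ge1$, and put $m_{w,z}(\varepsilon)=\Leb\{r\in[\tau,1]:|\xi(r,w)-z|\le\varepsilon\}$. The density bound is integrable over $1\le u_1<\dots<u_5\le1/\tau$, so $E[m_{w,z}(\varepsilon)^5]=O(\varepsilon^5)$ uniformly in $w$ and $z$. Take a grid in $[0,1]\times[-M,M]$ with spacing $\varepsilon^3$ in $w$ and $\varepsilon$ in $z$. It has $O(\varepsilon^{-4})$ points, so by Markov's inequality the maximum of $m_{w,z}(3\varepsilon)$ over the grid tends to $0$ in probability. Almost surely, $\xi$ is H\"older continuous of order $2/5$ on $[\tau,1]\times[0,1]$, and then for small $\varepsilon$ this maximum is at least
\[
  m(\varepsilon)=\sup\{m_{w,z}(\varepsilon):w\in[0,1],\ |z|\le M\}.
\]
Being monotone, $m(\varepsilon)$ tends to $0$ almost surely.

The part $|z|\le M$ of the supremum defining $\Delta(\varepsilon)$ is at most $(1+M)^{3/2}\{\tau+m(\varepsilon\tau^{-2/3})\}$. If $|z|>M$, then by \eqref{eq:growth} every $r$ in the set satisfies $r\le\max\{(2C_\xi/|z|)^{5/3},(2\varepsilon/|z|)^{3/2}\}$. That part is thus at most an absolute constant times $C_\xi^{5/3}M^{-1/6}+\varepsilon^{3/2}$. Let $\varepsilon\to0$, then $\tau\to0$, then $M\to\infty$.
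\end{proof}

Next we construct the probability space. Choose $b_n=o(\delta)$ with $b_n\ge\delta^{5/4}$ and $b_n>b(t)$, or $b_n>b^*(t)$ under (B$^*$). Independently for each $i$, attach to $(X_i,Y_i)$ a pair $(\rho_i,V_i)$ satisfying \eqref{eq:coupling}, or its logit version, with $b=b_n$. After an auxiliary randomization we have $V_i=H^{-1}(U_i)$, where $U_i$ is uniform on $(0,1)$ and independent of $\rho_i$. Let $N_n$ be the measure with mass $\delta^2$ at each point $(\rho_i,V_i)$, and put
\begin{align*}
  \GG_n(r,p)&=\delta\sum_{i=1}^n\{I(\rho_i\le r,\,U_i\le p)-2rp/t\}, && (r,p)\in[0,2]\times[0,1],\\
  B_{n1}(z)&=2z\delta\sum_{i=1}^n\{I(X_i^*\ge tz)-1/(tz)\}, && z\ge1/t.
\end{align*}
Let $B_{n1}(z)=0$ for $z<1/t$, and define $B_{n2}$ likewise from the $Y_i^*$. Then
\begin{equation}
\label{eq:Nn}
  N_n((0,r]\times[0,w])=rH(w)+\delta\,\GG_n(r,H(w)).
\end{equation}
We realize $\WW$ as the image under $(r,p)\mapsto(r,H^{-1}(p))$ of a white noise with Lebesgue intensity. If $\GG$ is the Brownian sheet of that noise, then $\WW((0,r]\times[0,w])=\GG(r,H(w))$.

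\begin{lemma}
\label{lem:space}
The augmented samples and $\WW$ can be defined on a common probability space such that
\[
  \|\GG_n-\GG\|_\infty+\sum_{j=1}^2\sup_{z\ge0}\frac{|B_{nj}(z)-B_j(z)|}{(1+z)^{2/3}}=o_p(1).
\]
\end{lemma}

\begin{proof}
First restrict $z$ to $[1/M,M]$. The three processes are sums of independent centered terms of size $O(\delta)$. Their covariances converge to those of $(\GG,B_1,B_2)$: use \eqref{eq:rv} for the pair $(B_{n1},B_{n2})$ and \eqref{eq:coupling} for the pairs $(\GG_n,B_{nj})$. So the finite-dimensional distributions converge, by Lindeberg's theorem. Each of $\GG_n$ and $B_{nj}(z)/(2z)$ is a uniform tail empirical process indexed by rectangles or intervals, and is asymptotically tight \citep[Theorem~19.28]{vdV}.

The process $B_{nj}$ is a martingale in $z$ with variance at most $2z$, so Doob's inequality gives $E\sup_{z\le x}B_{nj}(z)^2\le8x$. This controls the range $z\le1/M$. Summing over dyadic blocks, it also gives $E\sup_{z\ge M}z^{-2/3}|B_{nj}(z)|=O(M^{-1/6})$, uniformly in $n$. The same bounds hold for $B_j$. Hence the processes converge jointly and weakly in the stated norms, to a separable limit. The almost sure representation theorem, in the form that carries the underlying samples along \citep[Theorem~1.10.4 and Addendum~1.10.5]{VW}, completes the proof.
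\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the space of Lemma~\ref{lem:space} and write $r_i=t/R_i$ and $\hat r_i=t/\hat R_i$. Order symbols are uniform in the indices and angles concerned. Almost surely,
\begin{equation}
\label{eq:ranks}
  \frac{X_i^*}{\hat X_i^*}=\frac n{n+1}\bigl\{1+\delta B_{n1}(W_i/r_i)\bigr\},\qquad
  \frac{Y_i^*}{\hat Y_i^*}=\frac n{n+1}\bigl\{1+\delta B_{n2}((1-W_i)/r_i)\bigr\}.
\end{equation}

\emph{Step 1: displacement of the observations.} Call $i$ exceptional if $\rho_i<2b_n$ or if the event in the coupling inequality occurs. The expected number of exceptional indices is at most $5nb_n/t=o(1/\delta)$. They therefore contribute $o_p(\delta)$ to any sum of bounded terms normalized by $\delta^2$. A nonexceptional index with $\rho_i\ge2$ has $r_i\ge3/2$ for large $n$, and then $\hat r_i/r_i=1+O_p(\delta)$ by \eqref{eq:ranks}. With probability tending to one, no such index is in $K$. It remains to consider the set $\II$ of nonexceptional indices with $\rho_i<2$. For $i\in\II$,
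\[
  |r_i-\rho_i|+|W_i-V_i|\le b_n,\qquad\rho_i/2\le r_i\le3\rho_i/2,\qquad\delta\rho_i^{-2/3}\le\delta^{1/6}.
\]
Take logarithms in \eqref{eq:ranks} and use Lemma~\ref{lem:space} and $1/n=o(\delta)$. This gives
\begin{equation}
\label{eq:log}
  \delta^{-1}\log(X_i^*/\hat X_i^*)=B_1(W_i/r_i)+o_p(1)\rho_i^{-2/3}=B_1(V_i/\rho_i)+o_p(1)\rho_i^{-2/3}.
\end{equation}
The last equality follows from \eqref{eq:growth} for small $\rho_i$ and from uniform continuity otherwise. Together with the analogous formula for $Y_i^*$, we obtain
\begin{align}
  \ell(\hat W_i)-\ell(W_i)&=\delta\xi(\rho_i,V_i)+o_p(\delta)\rho_i^{-2/3},\label{eq:shift}\\
  \hat W_i-V_i&=\delta V_i(1-V_i)\xi(\rho_i,V_i)+o_p(\delta)\rho_i^{-2/3}=o_p(1).\label{eq:shift2}
\end{align}

We claim that for each $\varepsilon>0$, with probability tending to one, for all $i\in\II$ and $w\in J$,
\begin{equation}
\label{eq:sandwich}
  I\bigl[V_i\le w\ominus\delta\{\xi(\rho_i,w)+\varepsilon\rho_i^{-2/3}\}\bigr]\le I(\hat W_i\le w)\le I\bigl[V_i\le w\ominus\delta\{\xi(\rho_i,w)-\varepsilon\rho_i^{-2/3}\}\bigr].
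\end{equation}
Indeed, some $h_n=o_p(1)$ bounds $|\hat W_i-V_i|$ as well as the distances from $w$ to the two shifted angles. If $|V_i-w|>h_n$, all three indicators equal $I(V_i\le w)$. If $|V_i-w|\le h_n$, then $\xi(\rho_i,V_i)=\xi(\rho_i,w)+o_p(1)\rho_i^{-2/3}$. In this case also $\ell(W_i)-\ell(V_i)=o_p(\delta)$: under (B$^*$) by the coupling, and under (B) because $\ell$ is Lipschitz near $J$. Now \eqref{eq:shift} gives the claim.

\emph{Step 2: the angular effect.} We show that, uniformly in $w\in J$,
\begin{equation}
\label{eq:angular}
  \delta^2\sum_{i\in\II}I(\rho_i\le1,\,\hat W_i\le w)=\tilde H_n(w)+\delta\,\GG(1,H(w))+o_p(a_n(w)).
\end{equation}
Fix $\varepsilon>0$. Split each interval $(2^{-l-1},2^{-l}]$, $l\ge0$, into $m$ equal half-open cells, and list all cells as $T_1,T_2,\ldots$ Their lengths satisfy $\sum_j|T_j|^{1/2}<\infty$. By continuity and \eqref{eq:growth}, we can fix $m$ so that, on an event of probability at least $1-\varepsilon$,
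\[
  |\xi(r,w)-\xi(r',w)|\le\varepsilon r^{-2/3}\qquad\text{for all $w$ and all $r,r'$ in a common cell.}
\]
Define
\[
  z_j^+(w)=\sup_{r\in T_j}\{-\xi(r,w)+\varepsilon r^{-2/3}\},\qquad z_j^-(w)=\inf_{r\in T_j}\{-\xi(r,w)-\varepsilon r^{-2/3}\},
\]
and $C_w^\pm=\bigcup_jT_j\times[0,w\oplus\delta z_j^\pm(w)]$. When \eqref{eq:sandwich} holds, the left-hand side of \eqref{eq:angular} lies between $N_n(C_w^-)-o_p(\delta)$ and $N_n(C_w^+)$.

On the event above, $|z_j^\pm(w)+\xi(r,w)|\le3\varepsilon r^{-2/3}$ for $r\in T_j$. The set $\{(r,v):r\le1,\ v\le w\ominus\delta\xi(r,w)\}$ has $\Lambda$-measure $\tilde H_n(w)$. It can differ from $C_w^\pm$ only at points with $0<v<1$ and
\[
  \bigl|\xi(r,w)-\{\ell(w)-\ell(v)\}/\delta\bigr|\le3\varepsilon r^{-2/3}.
\]
Integrating first over $r$ and then over $v$, we get
\begin{equation}
\label{eq:gap}
  |\Lambda(C_w^\pm)-\tilde H_n(w)|\le\Delta(3\varepsilon)\,a_n(w).
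\end{equation}

For $T=(r,r']$, write $\GG_n(T,p)=\GG_n(r',p)-\GG_n(r,p)$. By \eqref{eq:Nn},
\begin{gather*}
  N_n(C_w^\pm)=\Lambda(C_w^\pm)+\delta\,\GG_n(1,H(w))+\delta E_n^\pm(w),\\
  E_n^\pm(w)=\sum_j\bigl\{\GG_n\bigl(T_j,H(w\oplus\delta z_j^\pm(w))\bigr)-\GG_n\bigl(T_j,H(w)\bigr)\bigr\}.
\end{gather*}
The number of $\rho_i$ in $T_j$ is binomial with mean $|T_j|/\delta^2$. Conditioning on it and using the Dvoretzky--Kiefer--Wolfowitz inequality, we find $E\sup_p|\GG_n(T_j,p)|\le C|T_j|^{1/2}$ for an absolute constant $C$. Hence $\sup_w|E_n^\pm(w)|=O_p(1)$, and the tail of the series is small in probability, uniformly in $n$ and $w$.

Where $a_n(w)>\delta^{1/2}$, this already gives $\delta E_n^\pm(w)=o_p(a_n(w))$. Where $a_n(w)\le\delta^{1/2}$, \eqref{eq:an} gives $H(w\oplus\delta z_j^\pm(w))-H(w)\to0$ uniformly, for each fixed $j$. By Lemma~\ref{lem:space} and continuity of $\GG$, each term of the series is then $o_p(1)$, and so is $E_n^\pm(w)$. Since $a_n\ge\delta$, we again have $\delta E_n^\pm(w)=o_p(a_n(w))$. Combine this with \eqref{eq:gap}, let $\varepsilon\to0$ and apply Lemma~\ref{lem:occ} to obtain \eqref{eq:angular}.

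\emph{Step 3: the radial effect.} For $i\in\II$, put $d_i=I(\hat r_i<1)-I(\rho_i\le1)$. We have $r_i/\hat r_i=W_i\hat X_i^*/X_i^*+(1-W_i)\hat Y_i^*/Y_i^*$. By \eqref{eq:log}, this is $1+o_p(1)$ on $\II$, and for $\rho_i\ge1/2$,
\[
  \hat r_i=\rho_i+\delta\rho_i\bigl\{V_iB_1(V_i/\rho_i)+(1-V_i)B_2((1-V_i)/\rho_i)\bigr\}+o_p(\delta).
\]
So, with probability tending to one, $d_i=0$ outside a shell $|\rho_i-1|\le O_p(\delta)$. Within the shell, $\hat r_i=\rho_i+\delta\eta(V_i)+o_p(\delta)$. By \eqref{eq:Nn} and Lemma~\ref{lem:space}, for fixed $M$ and uniformly in $-M\le z\le z'\le M$ and in intervals $T\subset[0,1]$,
\begin{equation}
\label{eq:shell}
  N_n((1+\delta z,1+\delta z']\times T)=\delta(z'-z)H(T)+o_p(\delta).
\end{equation}
Approximating the continuous function $\eta$ uniformly from above and below by step functions, we deduce that
\begin{equation}
\label{eq:radial}
  \delta^2\sum_{i\in\II}d_i\,I(V_i\le w)=-\delta\int_{[0,w]}\eta\dd H+o_p(\delta),\qquad w\in[0,1].
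\end{equation}
For $w\in J$ and $i$ in the shell, \eqref{eq:sandwich} shows that $I(\hat W_i\le w)=I(V_i\le w)$ unless $|\ell(V_i)-\ell(w)|\le O_p(\delta)$. By \eqref{eq:shell} and \eqref{eq:an}, exchanging these indicators changes \eqref{eq:radial} by $O_p(\delta)a_n(w)+o_p(\delta)=o_p(a_n(w))$. Adding \eqref{eq:angular} gives
\begin{equation}
\label{eq:unnorm}
  k\delta^2\dot H_n(w)=\tilde H_n(w)+\delta\alpha(w)+o_p(a_n(w)),\qquad w\in J.
\end{equation}

\emph{Step 4: total mass and mean.} By \eqref{eq:Nn} and \eqref{eq:radial}, uniformly on all of $[0,1]$,
\begin{equation}
\label{eq:oracle}
  \delta^2\sum_{i\in\II\cap K}I(V_i\le w)=H(w)+\delta\alpha(w)+o_p(\delta).
\end{equation}
Taking $w=1$ gives $k\delta^2=1+\delta\alpha(1)+o_p(\delta)$. In view of \eqref{eq:shift2}, $\dot H_n$ converges weakly to $H$ in probability. Thus $S^2=\sigma^2+o_p(1)$ and $\int_0^1|\dot H_n-H|\dd w=o_p(1)$. Integration by parts in \eqref{eq:oracle} yields
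\[
  \delta^2\sum_{i\in\II\cap K}(V_i-1/2)=-\delta\int_0^1\alpha_0(v)\dd v+o_p(\delta).
\]
Further, $N_n\to\Lambda$ weakly on $[0,2]\times[0,1]$ in probability, and $E\int_{r\le\tau}r^{-2/3}\dd N_n=3\tau^{1/3}$ for $\tau\le2$. The sets $\II\cap K$ and $\{i:\rho_i\le1\}$ differ in $o_p(\delta^{-2})$ indices. We may therefore sum \eqref{eq:shift2}, separately over $\rho_i\le\tau$ and $\rho_i>\tau$, and let $\tau\to0$. This gives
\[
  \delta^2\sum_{i\in\II\cap K}(\hat W_i-V_i)=\delta\int_{[0,1]}v(1-v)\bar\xi(v)\dd H(v)+o_p(\delta).
\]
The last two displays show that $\overline w-1/2=\delta\mu+o_p(\delta)$.

\emph{Step 5: conclusion.} Divide \eqref{eq:unnorm} by $k\delta^2$ and use the second bound in \eqref{eq:an}. We get $\dot H_n=\tilde H_n+\delta\alpha_0+o_p(a_n)$ on $J$, and in particular $\dot H_n-H=O_p(a_n)$. By \eqref{eq:mele},
\[
  \hat H_n(w)=\dot H_n(w)-(\overline w-1/2)S^{-2}\biggl\{(w-\overline w)\dot H_n(w)-\int_0^w\dot H_n(v)\dd v\biggr\}.
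\]
The expression in braces is $-\sigma^2q(w)+O_p(a_n(w))+o_p(1)$. Hence $\hat H_n=\dot H_n+\delta\mu q+o_p(a_n)$ on $J$, which proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
Since $H$ is bounded, the assumption implies $H(\{v:|\ell(v)-\ell(w)|\le z\})\le Cz^\lambda$ for all $z>0$ and some $C$. Hence
\[
  a_n(w)\le\delta+\frac32\,C\int_0^\infty(1+z)^{-5/2}(\delta z)^\lambda\dd z=O(\delta^\lambda).
\]
Moreover, $\delta^{-\lambda}\{H(w\oplus\delta z)-H(w)\}$ tends to $\psi(z)$ and is bounded in absolute value by $C(1+|z|)$. By \eqref{eq:growth} and dominated convergence, $\delta^{-\lambda}\{\tilde H_n(w)-H(w)\}$ converges almost surely to the integral in \eqref{eq:point}. By Theorem~\ref{thm:main}, \eqref{eq:point} holds in probability on the common space, and hence jointly. At a point of differentiability, $\lambda=1$ and $\psi(z)=g(w)z$.
\end{proof}

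\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Under (B$^*$), $H$ is concentrated on $(0,1)$, so $\hat H_n-H$ vanishes at $0$ and $1$. The function $\omega$ is positive, nondecreasing and subadditive. Thus $\omega(z)\le(1+z/\delta)\omega(\delta)$, and consequently
\[
  \omega(\delta)/\delta\to L=\sup_{z>0}\omega(z)/z\in(0,\infty].
\]
Cutting the logit axis into intervals of length $\delta$ gives $a_n(w)\le\delta+2\omega(\delta)\sum_{j\ge1}j^{-3/2}=O(\omega(\delta))$. The upper bound in (i) now follows from Theorem~\ref{thm:main} and \eqref{eq:an}.

\emph{Lower bound when $L<\infty$.} Here $H$ is continuous. Choose a point $w$ of differentiability with $0<H(w)<1$. By \eqref{eq:gamma}, it suffices to show that the Gaussian variable $\gamma(w)$ has positive variance. Put
\begin{equation}
\label{eq:e}
  e(v)=I(v\le w)-H(w)+q(w)(v-1/2).
\end{equation}
As $H$ is continuous, the indicator is not $H$-almost everywhere affine, so $\int e^2\dd H>0$. By its definition, $\gamma(w)$ equals $\int I(r\le1)e(v)\dd\WW$ plus integrals of $B_1$ and $B_2$ against deterministic finite signed measures. For $0<h<1/2$, let
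\[
  Z_h=h^{-1}\int\{I(1-h<r\le1)-I(1<r\le1+h)\}\,e(v)\dd\WW(r,v).
\]
Then $|\cov\{B_1(z),Z_h\}|\le2z\|e\|_\infty H(\{v:|v-z|\le hz\})$. This bound vanishes for $z>2$ and tends to $0$ uniformly in $z$ as $h\to0$. The same reasoning applies to $B_2$. Hence $\cov\{\gamma(w),Z_h\}\to\int e^2\dd H>0$, and so $\var\gamma(w)>0$.

\emph{Lower bound when $L=\infty$.} Now $\|\hat H_n-\tilde H_n\|_\infty=o_p(\omega(\delta))$. It suffices to show that every subsequence has a further subsequence along which $\liminf\|\tilde H_n-H\|_\infty/\omega(\delta)>0$ almost surely. Choose nonrandom $w_n$ such that the nondecreasing functions
\[
  F_n(z)=\{H(w_n\oplus\delta z)-H(w_n)\}/\omega(\delta)
\]
satisfy $F_n(1)\ge1/2$. We have $F_n(0)=0$ and $|F_n(z')-F_n(z)|\le1+|z'-z|$. By Helly's theorem, along a further subsequence, $w_n\to w_*\in[0,1]$ and $F_n\to F$ pointwise, where $F$ has the same properties.

Fix a path for which \eqref{eq:growth} holds, $\bar\xi(w_*)\ne0$, and the occupation measure $\nu$ of $\xi(\cdot,w_*)$ has no atoms. By Lemma~\ref{lem:occ}, almost every path qualifies. For each $z$, the point $z-\xi(r,w_*)$ is then a continuity point of $F$ for almost every $r$. By dominated convergence,
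\[
  \frac{(\tilde H_n-H)(w_n\oplus\delta z)}{\omega(\delta)}=\int_0^1F_n\bigl(z-\xi(r,w_n\oplus\delta z)\bigr)\dd r-F_n(z)\to(F*\nu)(z)-F(z).
\]
Suppose this limit vanishes for all $z$. Then $F=F*\nu$ is continuous, and for each $h$ the function $f=F(\cdot+h)-F$ is bounded and continuous with $f=f*\nu$. By the theorem of \citet{CD}, every point in the support of $\nu$ is a period of such a function. The support is uncountable, so $f$ is constant. It follows that $F(z)=F(1)z$. But then $F*\nu-F=-F(1)\bar\xi(w_*)\ne0$, a contradiction. This proves (i).

\emph{Sufficiency in} (ii). The function $g$ is uniformly continuous on $[0,1]$, so $L<\infty$ and $\sup_wa_n(w)=O(\delta)$. By \eqref{eq:growth} and dominated convergence, $D_n=(\tilde H_n-H)/\delta$ satisfies
\[
  D_n(w)=-\int_0^1\xi(r,w)\int_0^1g\bigl(w\ominus x\delta\xi(r,w)\bigr)\dd x\dd r\to-g(w)\bar\xi(w)
\]
uniformly in $w$, almost surely. Theorem~\ref{thm:main} gives the claim.

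\emph{Necessity in} (ii). By (i), weak convergence forces $L<\infty$. Then $H$ is locally Lipschitz on $(0,1)$, the processes $D_n$ and $\zeta$ are continuous on $[0,1]$, and $\sqrt k(\hat H_n-H)=D_n+\zeta+o_p(1)$ uniformly. So $D_n+\zeta$ converges weakly in $\mathcal C([0,1])$, and $D_n$ is tight in that space.

Let $\mathcal D$ consist of $0$, $1$ and the points where $H$ is differentiable, and put $g(0)=g(1)=0$. As in the proof of Theorem~\ref{thm:point}, almost surely $D_n\to-g\bar\xi$ at every point of $\mathcal D$. The modulus of continuity of $g\bar\xi$ on $\mathcal D$ is thus at most the lower limit of the moduli of the $D_n$. By tightness and Fatou's lemma, $g\bar\xi$ is almost surely uniformly continuous on $\mathcal D$. Given $w_0\in[0,1]$, Lemma~\ref{lem:occ} allows us to pick such a path with $\bar\xi(w_0)\ne0$. Hence $g$ has a finite limit at $w_0$ along $\mathcal D$, equal to $g(w_0)$ if $w_0\in\mathcal D$. So $g$ extends to a continuous function on $[0,1]$ that vanishes at the endpoints. Since $H$ is the integral of its derivative, it is continuously differentiable on $(0,1)$.
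\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Le Cam's two-point method. Let $H$ be supported in $[c,1-c]$ with $c>0$. Let $P$ be the law of $(X,Y)=(ZV,Z(1-V))$, where $V\sim H$ and $Z$ are independent and $\Pr[Z>z]=2/z$ for $z\ge2$. For functions $f_n$ with $\int f_n\dd H=0$ and $\|f_n\|_\infty=O(\delta)$, define
\[
  \frac{\mathrm dP_n}{\mathrm dP}=1+f_n(V)\,I(Z>ct/4),\qquad\tau_n=2\int vf_n(v)\dd H(v).
\]
For large $n$ and $x\ge ct/4$, we have $P_n[X>x]=(1+\tau_n)/x$ and $P_n[Y>x]=(1-\tau_n)/x$. On $\{Z\ge t/4\}$ both coordinates are at least $ct/4$. So on that event, under $P_n$,
\[
  R=Z\,m_n(V),\qquad W=V\ominus s_n,\qquad\text{where}\quad m_n(v)=\frac v{1+\tau_n}+\frac{1-v}{1-\tau_n},\quad s_n=\log\frac{1+\tau_n}{1-\tau_n}.
\]
On $\{Z<t/4\}$, monotonicity gives $R\le m_n(V)t/4<t/2$. For $u\ge t/2$ it follows that $P_n[R>u,\,W\le w]=(2/u)H_n(w)$, where
\[
  H_n(w)=\int_{[0,w\oplus s_n]}m_n(1+f_n)\dd H,\qquad H_n(1)=1.
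\]
Thus $P_n$ has spectral measure $H_n$ and $b^*(t)=0$. The case $f_n=0$ gives the same for $P$ and $H$.

Let $L$ be as in the previous proof. If $L=\infty$, take $f_n(v)=\tanh(\delta/2)(v-1/2)/(2\sigma^2)$. Then $s_n=\delta$ and $\|H_n-H\|_\infty=\omega(\delta)+O(\delta)\sim\omega(\delta)$. If $L<\infty$, take $f_n=\delta e$, with $e$ and $w$ as in \eqref{eq:e}. This function is orthogonal to $1$ and $v$ in $L^2(H)$. Hence $\tau_n=0$, $\|H_n-H\|_\infty=O(\delta)$, and $H_n(w)-H(w)=\delta\int e^2\dd H$. In both cases there is $c_0>0$ such that, for large $n$,
\[
  2c_0\,\omega(\delta)<\|H_n-H\|_\infty=O(\omega(\delta)).
\]

The second moment of $\mathrm dP_n^n/\mathrm dP^n$ under $P^n$ is $\{1+O(\delta^2/t)\}^n$. Since $\delta^2/t=1/(2n)$, it is bounded by a constant $C$. Therefore $P_n^n(\mathcal A)\le\{CP^n(\mathcal A)\}^{1/2}$ for every event $\mathcal A$. Take $\mathcal A=\{\|T_n-H\|_\infty>c_0\,\omega(\delta)\}$, and let $p$ be the maximum in the theorem. By the triangle inequality, $1-p\le P_n^n(\mathcal A)\le(Cp)^{1/2}$, so $p$ is bounded away from zero. The same inequality between $P_n^n$ and $P^n$ carries the bound $\|\hat H_n-H\|_\infty=O_p(\omega(\delta))$ of Theorem~\ref{thm:rate} over to $P_n^n$, which proves the last assertion.
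\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:CR}]
Adding an affine function to $\phi$ and rescaling, we may assume $\phi'(1)=0$ and $\phi''(1)=1$. Near $0$, the inverse $\chi$ of $\phi'$ then satisfies $\chi(x)=1+x+O(x^2)$ and $\chi'(x)=1+O(|x|)$. Put $u_i=(1,(\hat W_i-\overline w)/S)^\top$ and $\vartheta_0=(0,(1/2-\overline w)/S)^\top$. Then $k^{-1}\sum_{i\in K}u_iu_i^\top$ is the identity matrix and $k\hat p_i=1+\vartheta_0^\top u_i$. By Step~4 of the proof of Theorem~\ref{thm:main}, $\vartheta_0=O_p(\delta)$, and the $u_i$ are bounded by a constant with probability tending to one.

Weights of the form $kp_i=\chi(\vartheta^\top u_i)$ satisfy the constraints in \eqref{eq:program} if and only if $\vartheta$ is a fixed point of
\[
  \vartheta\mapsto\vartheta_0-\frac1k\sum_{i\in K}\{\chi(\vartheta^\top u_i)-1-\vartheta^\top u_i\}\,u_i.
\]
With probability tending to one, this map is a contraction of the ball $\{|\vartheta|\le2|\vartheta_0|\}$ into itself, and its fixed point is $\vartheta_0+O_p(\delta^2)$. The resulting weights are positive and satisfy the Lagrange conditions. By strict convexity they are the unique minimizer. Finally, $\max_i|kp_i-k\hat p_i|=O_p(\delta^2)=O_p(1/k)$, and $\delta^2=o(a_n(w))$ uniformly in $w$.
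\end{proof}

\section{The Bias Conditions for Extreme Value Distributions}
\label{app:bias}

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$, with independent marks $V_j\sim H$. The componentwise maximum $(X,Y)=\max_j2\Gamma_j^{-1}(V_j,1-V_j)$ has distribution function $G$. Its margins are unit Fr\'echet, so $X\le X^*\le X+1$ and $Y\le Y^*\le Y+1$. With $Q=\Gamma_2-\Gamma_1$, which is unit exponential and independent of $\Gamma_1$, we thus have
\[
  0\le X^*-2V_1/\Gamma_1\le1+2/Q,\qquad0\le Y^*-2(1-V_1)/\Gamma_1\le1+2/Q.
\]
Take $\rho=(t/2)(1-e^{-\Gamma_1})$ and $V=V_1$. Below, $t$ is large and $C$ denotes various constants. Since $R\le4/\Gamma_1+2$, the event $\min(t/R,\rho)<2$ implies $\Gamma_1\le C/t$, and in that case
\[
  |t/R-\rho|+|W-V|\le C(1+1/Q)/t.
\]
As $t\Pr[\Gamma_1\le C/t,\ Q\le t^{-1/2}]\le Ct^{-1/2}$, we obtain $b(t)=O(t^{-1/2})$. Hence (B) holds if $n/t=o(n^{1/2})$.

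Now suppose that $H$ is supported in $[c,1-c]$ with $c>0$. If $Q\ge\Gamma_1/c$, the first point attains the maximum in both coordinates, and the terms $2/Q$ above can be dropped. If also $\Gamma_1\le C/t$, both coordinates are at least a constant multiple of $t$, so $|t/R-\rho|+|\ell(W)-\ell(V)|=O(1/t)$. Since $t\Pr[\Gamma_1\le C/t,\ Q<\Gamma_1/c]=O(1/t)$, we obtain $b^*(t)=O(1/t)$. Hence (B$^*$) holds if $n/t=o(n^{2/3})$.

\end{document}
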